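# The Limits of Operator Splitting in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator Splitting Value Iteration (OS-VI) uses a model with error $\varepsilon$ to converge to the true value function at rate $\gamma'=\gamma\varepsilon/(1-\gamma)$, provided that $\gamma'<1$. We determine how far this can be improved by acceleration, by stochastic averaging, and by exact policy evaluation. For policy evaluation, we find the exact optimal rate among all linear recombinations of OS-VI steps, including momentum, Anderson acceleration and GMRES. Such methods can converge for every model, but in the worst case they need $\exp\big((\pi^2/4+o(1))\sqrt{\gamma'}\big)$ iterations to halve the error. We then prove that the sample-based algorithm OS-Dyna converges on all policy evaluation problems if and only if $\gamma'<2+2\sqrt2$. Finally, the policy iteration variant of OS-VI has exact worst-case rate $\gamma'+\gamma'^3/(8+4\gamma')$ when this is at most one. Otherwise it can cycle, even on problems where OS-VI converges.

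## 1 Introduction

Take a discounted MDP whose transition kernel $P$ is expensive to query, and a cheap model $\hat P$ whose next-state distributions are within $\ell_1$ distance $\varepsilon$ of the true ones. The OS-VI algorithm of Rakhsha et al. (2022) alternates one query to $P$ with planning in $\hat P$. Its error after $k$ iterations is $O(\gamma'^k)$ when the effective discount factor $\gamma'=\gamma\varepsilon/(1-\gamma)$ is below one. This is a demanding condition: at $\gamma=0.999$ it allows a model error of only about $0.001$. Is the restriction a weakness of the plain iteration, or of the splitting itself?

The usual cure for a divergent splitting is to use it as a preconditioner inside an accelerated method. We compute exactly what this achieves for Policy Evaluation (PE). The OS-VI iterates are the Taylor approximations of a function that is analytic in an ellipse, with the model at one focus and the environment at the other (Section 2). The optimal rate is a conformal invariant of this ellipse (Section 3).

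That rate is always below one, but it approaches one exponentially fast in $\sqrt{\gamma'}$. For $\gamma=0.999$ and $\varepsilon=0.1$, Value Iteration (VI) halves its error in 693 queries without any model. We construct a gridworld on which every linear acceleration of OS-VI needs more than $4\times10^9$ queries. In it, the environment drifts east while the model drifts north.

Rakhsha et al. also propose a sample-based algorithm, OS-Dyna, and give experimental evidence that it reaches the correct value function despite model error. The same ellipse gives the exact range in which this holds for PE: $\gamma'<2+2\sqrt2$. Beyond it, OS-Dyna diverges on a ring of eight states (Section 4).

Finally, they ask how an operator splitting version of Policy Iteration would behave. We find its exact worst-case rate, which is strictly worse than that of OS-VI (Section 5).

## 2 From operator splitting to analytic continuation

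### 2.1 Operator splitting value iteration

All MDPs are finite, $\gamma\in(0,1)$, and $\|\cdot\|$ is the supremum norm unless marked otherwise. For $\varepsilon\in(0,2]$, we call the pair $(P,\hat P)$ *$\varepsilon$-accurate* if $\|P(\cdot|x,a)-\hat P(\cdot|x,a)\|_1\le\varepsilon$ for all $(x,a)$. We write

$$
\delta=\frac\varepsilon2,\qquad \gamma'=\frac{\gamma\varepsilon}{1-\gamma},\qquad \kappa=\frac{\gamma\delta}{1-\gamma+\gamma\delta}=\frac{\gamma'}{2+\gamma'} .
$$

Rakhsha et al. (2022) define the Varga operators

$$
S^\pi V=(I-\gamma\hat P^\pi)^{-1}\big[r^\pi+\gamma(P^\pi-\hat P^\pi)V\big],\qquad S^*V=\max_\pi S^\pi V .
$$

Thus $S^*V$ is the optimal value function of the auxiliary MDP with dynamics $\hat P$ and reward $r+\gamma(P-\hat P)V$. The Bellman equation gives $S^\pi V^\pi=V^\pi$. OS-VI iterates $S^\pi$ for PE and $S^*$ for Control.

For PE we drop the policy from $P^\pi,\hat P^\pi,r^\pi$. The linear part of $S^\pi$ is

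$$
G=(I-\gamma\hat P)^{-1}\gamma(P-\hat P),
$$

and $U_i=(S^\pi)^i\,0$ denotes the OS-VI iterates started from zero.

The rate $\gamma'$ is exact for plain OS-VI. If $\hat P=I$ and $P$ swaps two states with probability $\delta$, then $G$ has the eigenvalue $-\gamma'$. An improvement must therefore change the algorithm.

### 2.2 Interpolating between the model and the environment

For complex $w$, let

$$
P_w=\hat P+w(P-\hat P),\qquad V(w)=(I-\gamma P_w)^{-1}r .
$$

Then $V(0)$ is the value function of the model and $V(1)=V^\pi$. Since $I-\gamma P_w=(I-\gamma\hat P)(I-wG)$, for small $w$ we have

$$
V(w)=\sum_{i\ge0}w^iG^iU_1=\sum_{i\ge0}w^i\,(U_{i+1}-U_i). \tag{2.1}
$$

So OS-VI evaluates the partial sums of this series at $w=1$. Whether or not the series converges there, $V(w)$ is analytic in the ellipse

$$
\mathcal E=\{w\in\mathbb C:\ |w|+|1-w|<1/\kappa\},
$$

by Lemma 7 in Appendix B.1. Let $\phi$ be the conformal map of $\mathcal E$ onto the unit disc with $\phi(0)=0$ and $\phi(1)>0$. Set $\psi=\phi^{-1}$ and

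$$
\rho=\phi(1)\in(0,1).
$$

**Proposition 1.** *With $\tau=\pi^2/\big(8\operatorname{arsinh}(\gamma'^{-1/2})\big)$,*

$$
\rho=\prod_{n\ge1}\tanh^4\big((2n-1)\tau\big).
$$

*Moreover, $\frac{\gamma'}{1+\gamma'}\le\rho\le\gamma'$, and $1-\rho=(8+o(1))\,e^{-\pi^2\sqrt{\gamma'}/4}$ as $\gamma'\to\infty$.*

For $\gamma'=1,\,5,\,20,\,100$, the value of $\rho$ is about $0.61$, $0.97$, $1-1.2\times10^{-4}$ and $1-1.5\times10^{-10}$.

## 3 Convergence analysis of accelerated operator splitting

### 3.1 Span methods

Let $\mathcal F$ be a linear space of functions on the states. A *span method augmented by $\mathcal F$* is any procedure whose iterates satisfy

$$
V_0\in\mathcal F,\qquad V_k\in\mathcal F+\operatorname{span}\{S^\pi V_0,\dots,S^\pi V_{k-1}\}. \tag{3.1}
$$

When $\mathcal F=\{0\}$, we simply say *span method*. Each iteration costs one query to $P$. The coefficients are unrestricted and may depend on the whole MDP.

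Applying any of the following to $S^\pi$ from $V_0=0$ gives a span method: a step-size schedule, momentum, Anderson acceleration (Geist and Scherrer, 2018), PID control (Farahmand and Ghavamzadeh, 2021), or anchoring (Lee and Ryu, 2023). So does GMRES preconditioned by $I-\gamma\hat P$ on either side. The space $\mathcal F$ allows additional directions, such as the constants or leading eigenvectors used in deflation (Lee et al., 2025).

### 3.2 A lower bound

**Theorem 2.** *Fix $\gamma$, $\varepsilon$, integers $k\ge1$ and $d\ge0$, and $\xi\in(0,1)$. Let*

$$
N=\big\lceil(2+\gamma')\big(k\log(3+3\gamma')+\log(1/\xi)\big)\big\rceil .
$$

*There is an $\varepsilon$-accurate pair of Markov chains on $(d(k+1)+1)(k+1)(N+1)$ states with the following property. For every $\mathcal F$ of dimension at most $d$, there is a nonzero reward such that every sequence obeying (3.1) satisfies*

$$
\|V^\pi-V_j\|\ \ge\ \frac{\rho^k}{1+\xi}\,\|V^\pi\|\qquad\text{for all } j\le k .
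$$

For $d=0$, the states form a rectangular grid. With probability $\delta$ the environment moves east and the model moves north; otherwise both stay put. We choose the reward so that the first $k$ OS-VI iterates vanish at the south-west corner, while the true value there is large. The example has a single action, so the bound also holds for Control.

### 3.3 A matching method

To attain the rate $\rho$, we re-expand (2.1) in the variable $z=\phi(w)$. Let $[z^j]f$ denote the $j$th Taylor coefficient of $f$. Run $k$ steps of plain OS-VI, even if they diverge, and return

$$
V_k=\sum_{i=0}^{k-1}\omega_{k,i}\,(U_{i+1}-U_i),\qquad \omega_{k,i}=\sum_{j=i}^{k-1}\rho^j\,[z^j]\,\psi(z)^i. \tag{3.2}
$$

The weights are real and depend on the problem only through $\gamma'$.

**Theorem 3.** *For every $\varepsilon$-accurate pair, every reward and every $k\ge1$, the span method (3.2) satisfies*

$$
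\|V^\pi-V_k\|\le\frac{6(1+\gamma')(k+1)}{(1-\rho)^2}\,\rho^k\,\|V^\pi\| .
$$

Let $e_k$ be the infimum, over span methods, of the worst-case value of $\|V^\pi-V_k\|/\|V^\pi\|$ over $\varepsilon$-accurate PE problems.

**Corollary 4.** *We have $e_k\ge\rho^k$ for every $k$, and $\lim_k e_k^{1/k}=\rho$. As $\gamma'\to\infty$, the least $K$ with $e_K\le1/2$ satisfies*

$$
\log K=\frac{\pi^2}{4}\sqrt{\gamma'}+O(\log\gamma') .
$$

We note three consequences.

First, $\rho/\gamma'\to1$ as $\gamma'\to0$. For accurate models, no span method improves the rate of OS-VI to first order.

Second, let $H=1/(1-\gamma)$ and $\varepsilon=c\,(\log H)^2/H$ with $c$ fixed. Then $K=H^{\pi^2\sqrt c/4+o(1)}$, whereas VI needs $O(H)$ queries. Once $c>16/\pi^4$, the best span method is worse than discarding the model. Acceleration therefore widens the useful range of model errors only from order $1/H$ to order $(\log H)^2/H$.

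Third, the obstruction lies in the splitting. Implicit-Euler VI (De La Vega and Farahmand, 2026, Theorem 2) reaches constant relative accuracy with $O(\gamma'\log H)$ queries when $\gamma'\ge1$. It plans in the model with a *smaller discount factor*, so it is not a span method. Theorem 2 shows that recombining the original Varga steps cannot replace this modification.

**Remark.** Using a conformal map to sum a divergent splitting is classical (Niethammer and Varga, 1983; Eiermann et al., 1985), and (3.2) is an instance of that technique. Lower bounds under a span condition are known for the Bellman operator (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023). What is new here is the domain $\mathcal E$, and the proof that finite Markov chains attain its rate in the supremum norm. Appendix C discusses earlier work further.

## 4 Stability of operator splitting Dyna

For PE, OS-Dyna starts from $\bar r_0=V_0=0$ and receives samples $(X_t,R_t,X_t')$. After updating its model to $\hat P_t$, it sets

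$$
\begin{aligned}
\bar r_t&=\bar r_{t-1}+\alpha_t\Big(R_t+\gamma V_{t-1}(X_t')-\gamma(\hat P_tV_{t-1})(X_t)-\bar r_{t-1}(X_t)\Big)\mathbf 1_{X_t},\\
V_t&=(I-\gamma\hat P_t)^{-1}\bar r_t .
\end{aligned} \tag{4.1}
$$

We make the following assumptions.

- The samples are i.i.d. The state $X_t$ has a distribution $\mu$ of full support, $X_t'\sim P(\cdot|X_t)$, and $R_t$ is bounded with conditional mean $r(X_t)$.
- The step sizes are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
- The stochastic matrices $\hat P_t$, however they are learned, converge almost surely to a fixed $\hat P$, and $(P,\hat P)$ is $\varepsilon$-accurate.

**Theorem 5.**

*(a) If $\gamma'<2+2\sqrt2$, then $V_t\to V^\pi$ almost surely.*

*(b) If $\gamma'\ge2+2\sqrt2$, there is an $\varepsilon$-accurate problem with eight states, uniform $\mu$ and $\hat P_t\equiv\hat P$ on which the following holds for every step-size sequence as above. With positive probability, $V_t$ does not converge to $V^\pi$. If $\gamma'>2+2\sqrt2$, then $\|V_t\|\to\infty$ with positive probability.*

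Averaging thus lets OS-Dyna tolerate about $4.83$ times the model error that OS-VI does, under any such sampling distribution. Taking $\varepsilon=2$ shows that OS-Dyna converges for *every* model exactly when $\gamma<1/\sqrt2$. On the other hand, any fixed positive model error can make it diverge once the horizon is long enough.

## 5 Operator splitting policy iteration

Operator Splitting Policy Iteration (OS-PI) keeps the improvement step of OS-VI and evaluates each policy exactly in the true MDP:

$$
\pi_k\in\operatorname*{argmax}_\pi S^\pi V^{\pi_{k-1}} .
$$

Here $\pi_k$ is any deterministic optimal policy of the auxiliary MDP. For $\gamma'<1$, Theorem 2 of Rakhsha et al. (2022), applied for one step, bounds the contraction factor by $2\gamma'/(1-\gamma')$. That proves convergence for $\gamma'<1/3$. The exact factor is

$$
q=\gamma'+\frac{\gamma'^3}{8+4\gamma'} .
$$

We have $q<1$ if and only if $\gamma'(2+\gamma')^2<8$, that is, $\gamma'<0.9311\ldots$

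**Theorem 6.**

*(a) On every $\varepsilon$-accurate problem, $\|V^*-V^{\pi_k}\|\le q\,\|V^*-V^{\pi_{k-1}}\|$. In particular, if $q<1$, OS-PI reaches an optimal policy in finitely many steps.*

*(b) If $q\le1$, then for every $k$ and $\xi\in(0,1)$ there are an $\varepsilon$-accurate two-action problem and a suboptimal $\pi_0$ with $\|V^*-V^{\pi_k}\|\ge(1-\xi)\,q^k\,\|V^*-V^{\pi_0}\|$.*

*(c) If $q>1$, there are an $\varepsilon$-accurate two-action problem and a $\pi_0$ from which OS-PI cycles forever among suboptimal policies.*

*No ties occur in (b) or (c).*

Classical Policy Iteration never falls behind VI started from the same value function (Puterman, 1994). Operator splitting reverses the worst-case order, since $q>\gamma'$. For $0.932\le\gamma'<1$, OS-VI converges on every problem, while OS-PI can cycle. In our example, the model simply exchanges the effects of the two actions.

## 6 Conclusion

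We found the exact limits of three ways to build on OS-VI. Linear acceleration restores convergence for every model, at a cost exponential in $\sqrt{\gamma'}$. OS-Dyna raises the threshold on $\gamma'$ from $1$ to $2+2\sqrt2$. Exact policy evaluation lowers it to $0.9311\ldots$

All our counterexamples apply to Control, but Theorems 3 and 5(a) are proved only for PE. We have not determined the optimal span rate or the OS-Dyna threshold for Control, and both may be worse. Theorem 3 assumes exact arithmetic and a known bound on the model error. The example in Theorem 2 grows with $k$, which is unavoidable, because a Krylov space contains the solution after as many steps as there are states.

## A List of appendices

- Appendix B contains the proofs: basic properties (B.1), span methods (B.2), OS-Dyna (B.3) and OS-PI (B.4).
- Appendix C contains extended related work.

## B Proofs

### B.1 Basic properties of the interpolated kernel and the ellipse

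Let $h(w)=1-\kappa(|w|+|1-w|)$, so that $\mathcal E=\{h>0\}$.

**Lemma 7.** *An $\varepsilon$-accurate pair can be written as $P=C+\delta A$ and $\hat P=C+\delta B$, where $A$ and $B$ are transition kernels and $C\ge0$ has row sums $1-\delta$. Consequently, for PE and for every state $x$ and $w\in\mathbb C$,*

$$
1-\gamma\|P_w(\cdot|x)\|_1\ \ge\ (1-\gamma+\gamma\delta)\,h(w). \tag{B.1}
$$

*The function $V(w)$ is analytic in $\mathcal E$, where it satisfies $\|V(w)\|\le(1+\kappa)\|V^\pi\|/h(w)$.*

**Proof.** Each row of the entrywise minimum of $P$ and $\hat P$ has mass at least $1-\delta$. Scale it down to mass $1-\delta$ to obtain $C$. The remainders define $A$ and $B$.

We then have $P_w=C+\delta(wA+(1-w)B)$. Its rows have $\ell_1$ norm at most $1-\delta+\delta(|w|+|1-w|)$, which gives (B.1). By the Neumann series, $I-\gamma P_w$ is invertible on $\mathcal E$, and its inverse has norm at most $1/\big((1-\gamma+\gamma\delta)h(w)\big)$. In particular, $V(w)$ is analytic there.

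Since $r=(I-\gamma P)V^\pi$,

$$
V(w)=V^\pi+(w-1)(I-\gamma P_w)^{-1}\gamma(P-\hat P)V^\pi .
$$

Hence $\|V(w)\|$ is at most $\|V^\pi\|$ times

$$
1+\frac{2\kappa|1-w|}{h(w)}=\frac{1+\kappa(|1-w|-|w|)}{h(w)}\le\frac{1+\kappa}{h(w)} .\qquad\blacksquare
$$

By Carathéodory's theorem, $\phi$ extends continuously to $\partial\mathcal E$, where $|\phi|=1$. Since $\mathcal E$ is symmetric about the real axis, uniqueness of the normalized map gives $\phi(\bar w)=\overline{\phi(w)}$. So $\psi$ has real Taylor coefficients.

**Proof of Proposition 1.** Let $\eta=2\operatorname{arsinh}(\gamma'^{-1/2})$. Then $\cosh\eta=1+2/\gamma'=1/\kappa$ and $\tau=\pi^2/(4\eta)$.

For $w=\sin^2(\zeta/2)$ we have $|w|+|1-w|=\cosh(\operatorname{Im}\zeta)$. On the strip $|\operatorname{Im}\zeta|\le\eta$ we may therefore define

$$
f_1(\zeta)=\phi\big(\sin^2(\zeta/2)\big),\qquad f_2(\zeta)=\prod_{n\in\mathbb Z}\tanh^2\frac{\pi(\zeta-2\pi n)}{4\eta}.
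$$

The product converges locally uniformly on the closed strip. Both functions are continuous there, analytic inside, $2\pi$-periodic, and of modulus one on the boundary lines. Both have double zeros at $2\pi\mathbb Z$ and no other zeros.

The maximum principle, applied to the periodic functions $f_1/f_2$ and $f_2/f_1$, gives $|f_1|=|f_2|$. Setting $\zeta=\pi$ proves the product formula.

Next, $\{|w|<1/\gamma'\}\subset\mathcal E\subset\{|w|<1+1/\gamma'\}$. Schwarz's lemma for $\psi$ gives $1=\psi(\rho)\le(1+1/\gamma')\rho$. For $\gamma'<1$, Schwarz's lemma for $\phi$ on the inner disc gives $\rho\le\gamma'$. For $\gamma'\ge1$ that inequality is trivial.

Finally, $-\log\tanh x=2\operatorname{artanh}(e^{-2x})$. So, as $\gamma'\to\infty$,

$$
\log(1/\rho)=8e^{-2\tau}\big(1+O(e^{-4\tau})\big),\qquad 2\tau=\frac{\pi^2}{4}\sqrt{\gamma'}+O(\gamma'^{-1/2}).\qquad\blacksquare
$$

### B.2 Proofs for span methods

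Consider the grid $\{0,\dots,k\}\times\{0,\dots,N\}$, with $N$ as in Theorem 2 and corner $o=(0,0)$. Define

$$
(AV)(i,j)=V(\min\{i+1,k\},\,j),\qquad (BV)(i,j)=V(i,\,\min\{j+1,N\}),
$$

$$
P=(1-\delta)I+\delta A,\qquad \hat P=(1-\delta)I+\delta B .
$$

This pair is $\varepsilon$-accurate.

**Lemma 8.** *Let $\vartheta=\rho^k/(1+\xi)$. There is a real function $V^\circ$ on the grid, with $\|V^\circ\|\le1$, such that*

$$
(p(G)V^\circ)(o)=\vartheta\,p(1)
$$

*for every real polynomial $p$ of degree at most $k$.*

**Proof.** The matrices $A$ and $B$ commute, and $I-\gamma\hat P=(1-\gamma+\gamma\delta)(I-\kappa B)$. Hence $G=g(A,B)$, where

$$
g(a,b)=\frac{\kappa(a-b)}{1-\kappa b}.
$$

For $p(\lambda)=\sum_{m\le k}p_m\lambda^m$, expand

$$
p(g(a,b))=\sum_{i=0}^k\sum_{j\ge0}c_{ij}\,a^ib^j .
$$

The series converges absolutely for $|b|<1/\kappa$, so $p(G)=\sum_{i,j}c_{ij}A^iB^j$.

Let $\ell_p$ be row $o$ of $p(G)$. Row $o$ of $A^iB^j$ is the point mass at $(i,\min\{j,N\})$. Therefore

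$$
\|\ell_p\|_1\ge\sum_i\sum_{j<N}|c_{ij}| . \tag{B.2}
$$

*The full sum is large.* For $\zeta\in\partial\mathcal E$, put $a=\bar\zeta/|\zeta|$ and $b=(1-\bar\zeta)/|1-\zeta|$. Then $\kappa(\zeta a+(1-\zeta)b)=1$, which rearranges to $g(a,b)=1/\zeta$. As $|a|=|b|=1$, we get $|p(1/\zeta)|\le\sum_{i,j}|c_{ij}|$.

The function $\phi(w)^kp(1/w)$ is analytic in $\mathcal E$, because its singularity at $0$ is removable. It is also continuous up to the boundary. The maximum principle, evaluated at $w=1$, gives

$$
\rho^k|p(1)|\le\sum_{i,j}|c_{ij}| . \tag{B.3}
$$

*The tail is small.* Let $R=2/(1+\kappa)\in(1,2)$. Then

$$
1-\kappa R=\frac1{1+\gamma'},\qquad \log R\ge1-\frac1R=\frac1{2+\gamma'} .
$$

The weighted norm $\sum_{i,j}|c_{ij}|R^j$ on power series is submultiplicative. Its value on $g$ is at most $\kappa(1+R)/(1-\kappa R)\le\kappa(3+3\gamma')$. Setting $b=0$ in the expansion shows that $c_{m0}=p_m\kappa^m$. By (B.2) and the choice of $N$,

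$$
\sum_i\sum_{j\ge N}|c_{ij}|\le R^{-N}(3+3\gamma')^k\sum_m|p_m|\kappa^m\le\xi\,\|\ell_p\|_1 . \tag{B.4}
$$

*Duality.* Together, (B.2)–(B.4) give $\vartheta|p(1)|\le\|\ell_p\|_1$. So $\ell_p\mapsto\vartheta p(1)$ is a well-defined linear functional of norm at most one on a subspace of $\ell_1$. By the Hahn–Banach theorem, it is represented by a vector $V^\circ$ with $\|V^\circ\|\le1$. $\blacksquare$

**Proof of Theorem 2.** Take $L=d(k+1)+1$ disjoint copies of the grid, with corners $o_1,\dots,o_L$. Given $\mathcal F$, let

$$
\mathcal F_j=\mathcal F+G\mathcal F+\dots+G^j\mathcal F .
$$

Since $\dim\mathcal F_k<L$, there is a nonzero $y\in\mathbb R^L$ with $\sum_ly_lf(o_l)=0$ for all $f\in\mathcal F_k$. Let $\sigma_l=1$ if $y_l\ge0$, and $\sigma_l=-1$ otherwise.

Define $V^\pi$ to be $\sigma_lV^\circ$ on copy $l$. It is the value function of the reward $r=(I-\gamma P)V^\pi$. We have $\|V^\pi\|\le1$ and $V^\pi(o_l)=\sigma_l\vartheta$.

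Now $S^\pi V=U_1+GV$, with $U_1=(I-G)V^\pi$. By induction, (3.1) implies

$$
V_j\in\mathcal F_j+\operatorname{span}\{G^m(I-G)V^\pi:\ m<j\}.
$$

For $m<k$, Lemma 8 with $p(\lambda)=\lambda^m(1-\lambda)$ shows that $G^m(I-G)V^\pi$ vanishes at every corner. So for $j\le k$,

$$
\sum_l|y_l|\,\sigma_lV_j(o_l)=\sum_ly_lV_j(o_l)=0 .
$$

Some $l$ therefore has $\sigma_lV_j(o_l)\le0$. At that corner, $|V^\pi(o_l)-V_j(o_l)|\ge\vartheta\ge\vartheta\|V^\pi\|$. $\blacksquare$

**Proof of Theorem 3.** We can write

$$
h(w)=\min_{|a|=|b|=1}\operatorname{Re}\big(1-\kappa(aw+b(1-w))\big).
$$

Each function inside the minimum is positive and harmonic in $\mathcal E$, and is at least $1-\kappa$ at $w=0$. Applying Harnack's inequality to its composition with $\psi$ gives

$$
h(\psi(z))\ge(1-\kappa)\,\frac{1-|z|}{1+|z|},\qquad |z|<1 .
$$

Since $(1+\kappa)/(1-\kappa)=1+\gamma'$, Lemma 7 yields

$$
\|V(\psi(z))\|\le(1+\gamma')\,\frac{1+|z|}{1-|z|}\,\|V^\pi\| .
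$$

Expand $V(\psi(z))=\sum_jW_jz^j$ on the unit disc. Cauchy's estimate at radius $j/(j+1)$, or evaluation at $0$ when $j=0$, gives

$$
\|W_j\|\le e(1+\gamma')(2j+1)\|V^\pi\| .
$$

By (2.1) and $\psi(0)=0$, we have $W_j=\sum_{i\le j}\big([z^j]\psi^i\big)(U_{i+1}-U_i)$. So (3.2) equals $\sum_{j<k}\rho^jW_j$, while $V^\pi=V(\psi(\rho))=\sum_{j\ge0}\rho^jW_j$. The theorem follows from $2e<6$ and

$$
\sum_{j\ge k}(2j+1)\rho^j\le\frac{2(k+1)\rho^k}{(1-\rho)^2}.\qquad\blacksquare
$$

**Proof of Corollary 4.** Theorem 2 with $d=0$ and $\xi\to0$ gives $e_k\ge\rho^k$. With Theorem 3, this gives the limit.

Put $J=1/(1-\rho)$. For large $\gamma'$, the same two bounds imply

$$
\frac{\log2}{\log(1/\rho)}\le K\le O\big(J\log(J\gamma')\big).
$$

Proposition 1 completes the proof. $\blacksquare$

### B.3 Proofs for OS-Dyna

Note that $\gamma'<2+2\sqrt2$ is equivalent to $\kappa<1/\sqrt2$. Let

$$
M=I-\gamma\hat P,\qquad \Lambda=\operatorname{diag}(\mu)(I-\gamma P)M^{-1},\qquad \theta_t=\bar r_t-MV^\pi .
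$$

If $\hat P_t\equiv\hat P$, then $V_t=V^\pi+M^{-1}\theta_t$, and the bracket in (4.1) equals $R_t+\gamma V_{t-1}(X_t')-V_{t-1}(X_t)$. In general, replacing $\hat P_{t-1}$ and $\hat P_t$ by $\hat P$ changes the bracket by $o(1)\|\bar r_{t-1}\|$ almost surely. Thus

$$
\theta_t=\theta_{t-1}+\alpha_t\big(-\Lambda\theta_{t-1}+Z_t\theta_{t-1}+z_t+u_t\big), \tag{B.5}
$$

where

$$
Z_t=\Lambda+\mathbf 1_{X_t}(\gamma\mathbf 1_{X_t'}-\mathbf 1_{X_t})^\top M^{-1},\qquad z_t=\big(R_t+\gamma V^\pi(X_t')-V^\pi(X_t)\big)\mathbf 1_{X_t}.
$$

The pairs $(Z_t,z_t)$ are bounded, i.i.d. and of mean zero. The remainder satisfies $\|u_t\|=o(1)(1+\|\theta_{t-1}\|)$ almost surely, and it vanishes when the model is fixed.

**Lemma 9.** *If $\kappa<1/\sqrt2$, every eigenvalue of $\Lambda$ has positive real part.*

**Proof.** Suppose that $\Lambda\theta=-s\theta$ with $\theta\ne0$ and $\operatorname{Re}s\ge0$. Let $v=M^{-1}\theta$, and let $x$ maximize $|v(x)|$. Row $x$ of the eigenvalue equation is

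$$
\mu(x)\,\big((I-\gamma P)v\big)(x)+s\,\big((I-\gamma\hat P)v\big)(x)=0 .
$$

Dividing by $\mu(x)+s$ gives $v(x)=\gamma(P_wv)(x)$, where $w=\mu(x)/(\mu(x)+s)$. Moreover,

$$
|w|+|1-w|=\frac{\mu(x)+|s|}{|\mu(x)+s|}\le\frac{\mu(x)+|s|}{\sqrt{\mu(x)^2+|s|^2}}\le\sqrt2<\frac1\kappa .
$$

By (B.1), $\gamma\|P_w(\cdot|x)\|_1<1$. Hence $|v(x)|<\|v\|$, a contradiction. $\blacksquare$

**Proof of Theorem 5(a).** Because $\sum_t\alpha_t^2<\infty$, the tails

$$
\bar Z_t=\sum_{i>t}\alpha_iZ_i,\qquad \bar z_t=\sum_{i>t}\alpha_iz_i
$$

exist and tend to zero almost surely. Fix a sample path on which this holds and $\hat P_t\to\hat P$. Set $y_t=\theta_t+\bar Z_t\theta_t+\bar z_t$. By (B.5),

$$
y_t-y_{t-1}=\alpha_t(-\Lambda\theta_{t-1}+u_t)+\bar Z_t(\theta_t-\theta_{t-1}).
$$

We have $\|\theta_t-\theta_{t-1}\|=O(\alpha_t)(1+\|\theta_{t-1}\|)$ and $\|y_t-\theta_t\|=o(1)(1+\|y_t\|)$. Therefore

$$
y_t=(I-\alpha_t\Lambda)y_{t-1}+o(\alpha_t)(1+\|y_{t-1}\|).
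$$

By Lemma 9 and Lyapunov's theorem, there is a positive definite $Q$ with $\Lambda^\top Q+Q\Lambda=I$. In the norm $\|y\|_Q=(y^\top Qy)^{1/2}$, we have $\|I-\alpha\Lambda\|_Q\le1-2c\alpha$ for some $c>0$ and all small $\alpha>0$. So for large $t$,

$$
\|y_t\|_Q\le(1-c\alpha_t)\|y_{t-1}\|_Q+o(\alpha_t).
$$

As $\sum_t\alpha_t=\infty$, this forces $y_t\to0$. Hence $\theta_t\to0$, and $V_t=(I-\gamma\hat P_t)^{-1}\bar r_t\to V^\pi$. $\blacksquare$

**Proof of Theorem 5(b).** The states are $\mathbb Z_8$. With probability $\delta$, the environment moves from $x$ to $x+1$ and the model moves from $x$ to $x-1$. Otherwise both stay. The reward is $1$ at state $0$ and $0$ elsewhere.

The matrix $\Lambda$ is circulant, hence normal. Its eigenvectors are $x\mapsto\omega^x$ for $\omega^8=1$, with eigenvalues

$$
\lambda_\omega=\frac{1-\kappa\omega}{8(1-\kappa\bar\omega)}=\frac{(1-\kappa\omega)^2}{8\,|1-\kappa\omega|^2}.
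$$

All of these have modulus $1/8$. For $\omega=e^{i\pi/4}$,

$$
\operatorname{Re}\,(1-\kappa\omega)^2=1-\sqrt2\,\kappa\le0 .
$$

Let $\lambda$ be an eigenvalue of least real part, and let $f$ be the corresponding unit Fourier vector. Since the moduli are equal,

$$
\|I-\alpha\Lambda\|_2=|1-\alpha\lambda|\ge1\qquad\text{for all }\alpha>0 .
$$

Put $\Pi_t=\prod_{i\le t}(1-\alpha_i\lambda)$, so that $|\Pi_t|\ge1$. From (B.5) with $u_t=0$, there is a constant $c$ such that

$$
\mathbb E\|\theta_t\|_2^2\le|1-\alpha_t\lambda|^2\,\mathbb E\|\theta_{t-1}\|_2^2+c\alpha_t^2\big(1+\mathbb E\|\theta_{t-1}\|_2^2\big).
$$

The numbers $m_t=\mathbb E\|\theta_t\|_2^2/|\Pi_t|^2$ then satisfy $m_t\le(1+c\alpha_t^2)m_{t-1}+c\alpha_t^2$, so they are bounded.

Since $f^*\Lambda=\lambda f^*$, the sequence $f^*\theta_t/\Pi_t$ is a martingale, and we have just shown that it is bounded in $L^2$. It converges almost surely and in $L^2$ to a limit with mean $f^*\theta_0$. This mean is nonzero: $\theta_0=-M(I-\gamma P)^{-1}r$, both matrices are invertible circulants, and $f^*r\ne0$.

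So, with positive probability, $\liminf_t\|\theta_t\|_2/|\Pi_t|>0$. On that event, $V_t=V^\pi+M^{-1}\theta_t$ does not converge to $V^\pi$. If $\kappa>1/\sqrt2$, then $\operatorname{Re}\lambda<0$ and $|\Pi_t|\to\infty$, so $\|V_t\|\to\infty$ on the same event. $\blacksquare$

### B.4 Proofs for OS-PI

Let $\beta=\gamma'/2=\kappa/(1-\kappa)$. A direct calculation gives $q=\kappa+\beta(1+\beta)$. Inequalities between functions are componentwise.

**Proof of Theorem 6(a).** Write

$$
V=V^{\pi_{k-1}},\qquad V'=V^{\pi_k},\qquad W=S^*V,\qquad D=W-V,\qquad \Delta=\|V^*-V\| .
$$

Since $W\ge S^{\pi_{k-1}}V=V$, we have $D\ge0$.

Use the decomposition of Lemma 7. For every policy $\sigma$, the Bellman optimality equations of the auxiliary and true MDPs give

$$
W\ge r^\sigma+\gamma C^\sigma W+\gamma\delta\,(A^\sigma V+B^\sigma D),\qquad\text{with equality for }\sigma=\pi_k, \tag{B.6}
$$

$$
V^*\ge r^\sigma+\gamma C^\sigma V^*+\gamma\delta\,A^\sigma V^*,\qquad\text{with equality for }\sigma=\pi^*. \tag{B.7}
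$$

We use the following observation three times. If $u\le\gamma C^\sigma u+\gamma\delta c$ for a constant $c$, then $\max u\le\gamma(1-\delta)\max u+\gamma\delta c$, so $u\le\kappa c$.

First, take $\sigma=\pi^*$ and subtract (B.6) from (B.7). As $V^*-V\le\Delta$ and $D\ge0$, the observation gives

$$
V^*-W\le\kappa\Delta . \tag{B.8}
$$

Second, take $\sigma=\pi_k$ and subtract (B.7) from (B.6). As $V\le V^*$, the observation gives $W-V^*\le\kappa\|D\|$. Hence $\|D\|\le\Delta+\kappa\|D\|$, that is, $\|D\|\le(1+\beta)\Delta$.

Third, take $\sigma=\pi_k$ and subtract the Bellman equation of $V'$ from (B.6). For $u=W-V'$ this gives

$$
u=\gamma C^{\pi_k}u+\gamma\delta\big(A^{\pi_k}(V-V')+B^{\pi_k}D\big).
$$

Since $V-V'\le u$, the observation gives $\max u\le\kappa(\max u+\|D\|)$. Therefore

$$
W-V'\le\beta\|D\|\le\beta(1+\beta)\Delta . \tag{B.9}
$$

Adding (B.8) and (B.9) yields $0\le V^*-V'\le q\Delta$. Finite termination for $q<1$ follows because there are finitely many deterministic policies. $\blacksquare$

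For parts (b) and (c), take the states $0,\dots,m-1$, with $m\ge3$ and arithmetic modulo $m$. Fix $s\in(0,1]$ and let $c_x=s^x$ for $0\le x<m$. The two actions are as follows.

| Action | Reward | Environment | Model |
|---|---|---|---|
| go | $0$ | moves to $x-1$ with probability $\delta$, else stays | stays |
| wait | $-(1-\gamma)c_x$ | stays | moves to $x-1$ with probability $\delta$, else stays |

The pair is $\varepsilon$-accurate, and $V^*=0$. Let $\sigma_j$ be the policy that waits at $j$ and goes everywhere else. Define

$$
\nu=1+\beta-\beta\kappa^{m-1},\qquad q_m=\kappa+\beta\nu .
$$

Then $\kappa<q_m<q$, and $q_m\to q$ as $m\to\infty$.

**Lemma 10.** *We have $\|V^*-V^{\sigma_j}\|=c_j$. Suppose that*

$$
0<\kappa(q_m-s)<s^2-\kappa^2, \tag{B.10}
$$

*and that $j\le m-2$ or $s=1$. Then the unique OS-PI successor of $\sigma_j$ is $\sigma_{j+1}$.*

**Proof.** Let $v=-V^{\sigma_j}$. The Bellman equation gives $v(j)=c_j$, and $v(x)=\kappa v(x-1)$ for $x\ne j$. Thus $v(j+i)=\kappa^ic_j$ for $0\le i<m$, which proves the first claim.

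With $V=V^{\sigma_j}$, the function $D=S^*V-V$ is the unique solution of

$$
\max_a\big\{r(x,a)+\gamma(PV)(x,a)-V(x)+\gamma(\hat PD)(x,a)-D(x)\big\}=0 .
$$

Divide the term for *go* by $1-\gamma$, and the term for *wait* by $1-\gamma+\gamma\delta$. This changes neither the solution nor its maximizing actions. We obtain

$$
D(x)=\max\Big\{\underbrace{(1+\beta)v(x)-\beta v(x-1)}_{\text{go}},\ \ \underbrace{(1-\kappa)(v(x)-c_x)+\kappa D(x-1)}_{\text{wait}}\Big\}.
$$

The *go* term is $\nu c_j$ at $x=j$ and zero elsewhere. We claim that the solution is

$$
D(j)=\nu c_j,\qquad D(j+1)=(1-\kappa)(q_m-s)c_j,\qquad D(x)=0\ \text{ otherwise.}
$$

To verify this, note that $c_{j+1}=sc_j$, that $c_{j+i}\ge s^ic_j$ for $0\le i<m$, and that $s>\kappa$ by (B.10). With the claimed $D$, the *wait* term takes the following values.

- At $j$, it is $\kappa D(j-1)=0<\nu c_j$.
- At $j+1$, it is $(1-\kappa)(\kappa-s)c_j+\kappa\nu c_j=(1-\kappa)(q_m-s)c_j>0$.
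- At $j+2$, it is at most $(1-\kappa)\big(\kappa^2-s^2+\kappa(q_m-s)\big)c_j<0$.
- At $j+i$ with $3\le i<m$, it is at most $(1-\kappa)(\kappa^i-s^i)c_j<0$.

So the claim holds. The unique maximizer is *wait* at $j+1$ and *go* at every other state. $\blacksquare$

**Proof of Theorem 6(b).** Take $m>k$ large, and take $s$ slightly below $q_m$. Then $s<1$ and (B.10) holds. Starting from $\pi_0=\sigma_0$, Lemma 10 gives $\pi_k=\sigma_k$. The ratio of errors is $s^k$, which can be made arbitrarily close to $q^k$. $\blacksquare$

**Proof of Theorem 6(c).** Choose $m$ with $q_m>1$, and let $\kappa_0$ be the current value of $\kappa$. Decreasing $\delta$ keeps the example $\varepsilon$-accurate and decreases $\kappa$. The quantity $q_m$ is continuous in $\delta$ and tends to $0$ as $\delta\to0$. So we can decrease $\delta$, if necessary, until $0<q_m-1<1-\kappa_0^2$.

Then (B.10) holds with $s=1$. By Lemma 10, OS-PI visits $\sigma_0,\sigma_1,\dots,\sigma_{m-1},\sigma_0,\dots$, and each of these policies has error $1$. $\blacksquare$

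## C Extended related work

### C.1 Comparison with earlier guarantees

| Method | Earlier guarantee | This paper |
|---|---|---|
| Span methods for $S^\pi$ (PE) | Rate $\gamma'$ for $\gamma'<1$, by OS-VI | Optimal rate $\rho$ for every $\gamma'$ |
| OS-Dyna (PE) | Experiments | Always converges if and only if $\gamma'<2+2\sqrt2$ |
| OS-PI (Control) | Factor $2\gamma'/(1-\gamma')$, implied by the OS-VI analysis | Exact rate $q$ for $q\le1$; cycles for $q>1$ |

Rakhsha et al. (2022) observe that OS-VI diverges for inaccurate models. Two later algorithms pursue the same goal as OS-VI by changing the planning problem. MoCoVI (Rakhsha et al., 2024) corrects the model's transition probabilities. Implicit-Euler VI (De La Vega and Farahmand, 2026) shortens the planning horizon and converges for every model. Neither is a span method in the sense of (3.1). The guarantees of the latter paper cover exact operators, and its Dyna variant is studied experimentally. We know of no earlier convergence theorem for OS-Dyna.

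The idea behind OS-PI, evaluating a policy in the real system and improving it in a bias-corrected model, appears in Abbeel et al. (2006). They safeguard each local improvement with a line search. Theorem 6(c) shows what can happen without a safeguard.

### C.2 Sources of the techniques

The relation between conformal maps and the rates of polynomial iterations is developed by Niethammer and Varga (1983) and Eiermann et al. (1985), and surveyed by Driscoll et al. (1998). The maximum principle step in (B.3) is the classical Bernstein–Walsh argument. Trefethen (2020) quantifies the exponential difficulty of analytic continuation along a narrow channel. Here the channel is $\mathcal E$, whose width is of order $\gamma'^{-1/2}$ for large $\gamma'$.

The lower bounds of Goyal and Grand-Clément (2023) and Lee and Ryu (2023) use chains along which information advances one state per iteration. A Varga step solves an entire planning problem, so our construction hides the value at the corner through cancellation instead.

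The Lyapunov, tail-sum and martingale arguments in Appendix B.3 are standard in stochastic approximation (Kushner and Yin, 2003; Borkar, 2008). The new ingredients there are Lemma 9 and the matching ring.

## References

- P. Abbeel, M. Quigley and A. Y. Ng (2006). Using inaccurate models in reinforcement learning. *ICML*.
- V. S. Borkar (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press.
- N. De La Vega and A.-m. Farahmand (2026). Implicit-Euler value iteration: Long-horizon planning via stable integration of the Bellman residual flow. arXiv:2612.12052.
- T. A. Driscoll, K.-C. Toh and L. N. Trefethen (1998). From potential theory to matrix iterations in six steps. *SIAM Review* 40.
- M. Eiermann, W. Niethammer and R. S. Varga (1985). A study of semiiterative methods for nonsymmetric systems of linear equations. *Numerische Mathematik* 47.
- A.-m. Farahmand and M. Ghavamzadeh (2021). PID accelerated value iteration algorithm. *ICML*.
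- M. Geist and B. Scherrer (2018). Anderson acceleration for reinforcement learning. *European Workshop on Reinforcement Learning*.
- V. Goyal and J. Grand-Clément (2023). A first-order approach to accelerated value iteration. *Operations Research*. arXiv:1905.09963.
- H. J. Kushner and G. G. Yin (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.
- J. Lee, A. Rakhsha, E. K. Ryu and A.-m. Farahmand (2025). Deflated dynamics value iteration. *TMLR*. arXiv:2407.10454.
- J. Lee and E. K. Ryu (2023). Accelerating value iteration with anchoring. *NeurIPS*. arXiv:2305.16569.
- W. Niethammer and R. S. Varga (1983). The analysis of $k$-step iterative methods for linear systems from summability theory. *Numerische Mathematik* 41.
- M. L. Puterman (1994). *Markov Decision Processes*. Wiley.
- A. Rakhsha, M. Kemertas, M. Ghavamzadeh and A.-m. Farahmand (2024). Maximum entropy model correction in reinforcement learning. *ICLR*. arXiv:2311.17855.
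- A. Rakhsha, A. Wang, M. Ghavamzadeh and A.-m. Farahmand (2022). Operator splitting value iteration. *NeurIPS*. arXiv:2211.13937.
- L. N. Trefethen (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60.
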